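# Reflected Replica Exchange Langevin Diffusion Converges at a Rate Independent of the Target Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected replica exchange Langevin diffusion (r2LD) couples a cold and a hot chain on a bounded domain. Zheng et al. (2024) proved that it converges exponentially, but their guaranteed rate is exponentially small at low target temperature $\tau_1$ whenever the potential has a spurious well. We determine the exact limit of the optimal $\chi^2$ rate as $\tau_1\to0$, with the hot temperature and the swapping intensity fixed. The formula holds for $C^2$ potentials on possibly non-convex domains, under two generic conditions. The limit is positive if and only if the global minimizer is unique and non-degenerate. In that case r2LD converges in 2-Wasserstein distance with constants independent of $\tau_1$ and of the initial law, and its mixing time is $O(\log(1/\tau_1))$, with a cutoff when the minimizer is interior. For a spurious well in dimension $d\ge3$, the limiting rate scales with the diameter as $\mathrm{diam}(\Omega)^{-d}$.

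## 1. Introduction

Reflected Langevin dynamics is a basic tool for sampling a Gibbs measure $e^{-U/\tau_1}$ on a bounded domain (Bubeck et al., 2018; Lamperski, 2021). If $U$ has a strict local minimizer that is not global, its relaxation time grows exponentially in $1/\tau_1$ (Holley et al., 1989). Replica exchange (Swendsen & Wang, 1986; Chen et al., 2019; Deng et al., 2020) adds a chain at a higher temperature $\tau_2$ and lets the two chains trade positions.

Zheng et al. (2024) combined reflection with replica exchange. Their main result, Theorem 3.4, is
$$\chi^2(\mu_t\|\pi)\le\chi^2(\mu_0\|\pi)\,e^{-2t(1+\eta_S)/C_{\rm P}},$$
and their Theorem 3.8 is an analogue in $\mathcal W_2$. Here $C_{\rm P}$ is the Poincaré constant *without* swaps. The acceleration effect $\eta_S$ is defined through the unknown solution and is only shown to be nonnegative. The guaranteed rate is thus that of the cold chain alone. Their Remark 1.1 leaves the spectral gap for general non-convex potentials open.

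Quantitative results are known in related settings, and many build on the decomposition method of Woodard et al. (2009). Dong & Tong (2022) treat mixtures. For Gaussian components of width $\epsilon$, they obtain a constant gap by letting the hot temperature and the swapping intensity grow like $\epsilon^{-d}$. Menz et al. (2022) study infinite swapping for Morse potentials with a unique global minimizer. Their Poincaré bound is uniform in $\tau_1$ for $d=1$, but contains a term of order $\log(\tau_2/\tau_1)$ for $d=2$ and $(\tau_2/\tau_1)^{(d-2)/2}$ for $d\ge3$. Son (2026) and Rudzis (2026) obtain gaps polynomial in $\tau_1$ with a growing number of replicas.

The mechanism behind our results comes from Dong & Tong (2021). They pair gradient descent with a Langevin chain and show that the hot chain can hand the cold one a point in the best well. Their guarantee concerns optimization at $\tau_1=0$. We turn this mechanism into sharp sampling guarantees at positive temperature, with two replicas and a fixed swapping intensity. Our contributions are as follows.

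(1) We prove an explicit lower bound on the spectral gap in which $\tau_1$ enters only through the cold chain's gap inside the best well (Theorem 3.1).

(2) We compute the zero-temperature limit of the gap (Theorem 3.3, the main result). It shows how the hot chain, the swaps, the boundary curvature and the size of the domain determine the rate.

(3) We prove $\mathcal W_2$ convergence with temperature-independent constants and bound the mixing time, sharply for interior minimizers (Theorems 3.6 and 3.7).

**Remark 1.1.** Our local estimates use the harmonic approximation and localization method of semiclassical analysis (Simon, 1983; Helffer & Sjöstrand, 1985; see Le Peutrec, 2010, for reflecting boundaries). We prove the versions needed here, because our critical points may be degenerate. For a single chain, the smallest Hessian eigenvalue at the minimizer is known to govern the low-temperature gap under a global Polyak–Łojasiewicz condition (Chewi & Stromme, 2024). It governs the cutoff time under a global contraction condition (Barrera & Jara, 2020). We need neither condition.

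## 2. Methodology

### 2.1. Reflected Replica Exchange Langevin Diffusion

Let $\Omega\subset\mathbb R^d$ be a compact domain with inner unit normal $\nu$, and normalize $\min_\Omega U=0$. Fix $0<\tau_1<\tau_2$ and $r>0$, and put $\theta=1/\tau_1-1/\tau_2$. Between the rings of a Poisson clock of rate $r$, the cold and hot chains evolve independently:
$$\begin{aligned}
dX_t&=-\nabla U(X_t)\,dt+\sqrt{2\tau_1}\,dW^{(1)}_t+\nu(X_t)\,L^{(1)}(dt),\\
dY_t&=-\nabla U(Y_t)\,dt+\sqrt{2\tau_2}\,dW^{(2)}_t+\nu(Y_t)\,L^{(2)}(dt),
\end{aligned}$$
where $L^{(i)}$ are boundary local times. At each ring, the state $z=(x,y)$ is replaced by $\sigma z=(y,x)$ with probability
$$s(x,y)=1\wedge e^{\theta(U(x)-U(y))}.$$
The process is reversible for $\pi=\pi_1\otimes\pi_2$, where $\pi_i\propto e^{-U/\tau_i}$ on $\Omega$. We write $P_t$ for its semigroup and $\mu_t=\mu_0P_t$. Initial laws are always absolutely continuous. The symbols $\pi,\pi_i$ also denote Lebesgue densities.

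### 2.2. The Dirichlet Form

For one chain, let $\mathcal D_i(g)=\tau_i\int|\nabla g|^2d\pi_i$. The Dirichlet form of r2LD on $H^1(\Omega\times\Omega)$ is $\mathcal E_S=\mathcal E_1+\mathcal E_2+\mathcal J$, where
$$\mathcal E_1(f)=\tau_1\!\int|\nabla_xf|^2d\pi,\qquad \mathcal E_2(f)=\tau_2\!\int|\nabla_yf|^2d\pi,\qquad \mathcal J(f)=\frac r2\int s\,(f\circ\sigma-f)^2d\pi .$$
The spectral gap $\lambda=\inf_f\mathcal E_S(f)/\mathrm{Var}_\pi f$ is the largest constant such that
$$\chi^2(\mu_t\|\pi)\le\chi^2(\mu_0\|\pi)\,e^{-2\lambda t}\qquad\text{for all }\mu_0\text{ and }t\ge0. \tag{1}$$
Let $\lambda_2>0$ be the gap of the hot chain alone, and let $p(u)=\pi_2(U<u)$. Neither depends on $\tau_1$.

## 3. Theoretical Analysis

**Assumption 1.** $\Omega$ is the closure of a bounded connected open set with $C^2$ boundary, and $U\in C^2(\Omega)$.

**Assumption 2.** $\nabla U\ne0$ on $\partial\Omega$, and every level set of $U$ has Lebesgue measure zero.

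The condition on level sets holds if $U$ is Morse, or real analytic and non-constant. Theorem 3.1 uses only Assumption 1, and the remaining results use both. All proofs are in the appendices.

### 3.1. Convergence in $\chi^2$-Divergence

For closed $A\subset\Omega$, let $\lambda_A$ be the largest constant such that
$$\lambda_A\inf_{m\in\mathbb R}\int_A(g-m)^2d\pi_1\le\tau_1\int_A|\nabla g|^2d\pi_1\qquad\text{for all }g\in H^1(\Omega).$$

**Theorem 3.1.** *If $u>0$ and $A\supset\{U<u\}$, then for every $\tau_1\in(0,\tau_2)$,*
$$\lambda\ge\frac{p(u)}4\min\{\lambda_A,\lambda_2,r\}.$$

Write $D=\mathrm{diam}(\Omega)$ and $\Gamma=e^{\max U/\tau_2}$. If $\Omega$ is convex, the Payne–Weinberger inequality (Payne & Weinberger, 1960; Bebendorf, 2003) and a comparison of densities give $\lambda_2\ge9\tau_2/(\Gamma D^2)$. Suppose also that $A$ is convex and $U$ is $\alpha$-strongly convex on $A$, so that $\lambda_A\ge\alpha$. Then
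$$\lambda\ge\frac{p(u)}4\min\Big\{\alpha,\ r,\ \frac{9\tau_2}{\Gamma D^2}\Big\}\qquad\text{for all }\tau_1\in(0,\tau_2),$$
however many wells lie outside $A$.

The exact limit involves two further quantities. The first is the principal eigenvalue of the hot chain killed at rate $r$ below the energy $u$:
$$\Lambda(u)=\inf\Big\{\mathcal D_2(\psi)+r\int_{\{U<u\}}\psi^2d\pi_2\ :\ \int\psi^2d\pi_2=1\Big\}.$$

**Lemma 3.2.** *$\Lambda$ is continuous and nondecreasing, the infimum is attained by some $\psi\ge0$, and*
$$\frac{p(u)}{1/r+1/\lambda_2}\le\Lambda(u)\le r\,p(u).$$

The second quantity describes the cold chain near the constrained critical points
$$\mathcal K=\{\zeta\in\operatorname{int}\Omega:\nabla U(\zeta)=0\}\cup\{\zeta\in\partial\Omega:\nabla U(\zeta)=a\,\nu(\zeta)\text{ for some }a>0\}.$$
At an interior point of $\mathcal K$, put $H(\zeta)=\nabla^2U(\zeta)$. At a boundary point, let $H(\zeta)$ be the Hessian of $U|_{\partial\Omega}$:
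$$H(\zeta)=\nabla^2U(\zeta)|_{T_\zeta\partial\Omega}+a\,\mathbb I_\zeta .$$
Here $\mathbb I$ is the second fundamental form, with the sign that makes it nonnegative for convex $\Omega$.

Let $h(\zeta)$ be the smallest eigenvalue of $H(\zeta)$. Let the *escape rate* $\omega(\zeta)$ be the sum of the absolute values of its negative eigenvalues. At a boundary point in dimension one, set $h=\infty$ and $\omega=0$.

**Theorem 3.3 (Main result).** *Fix $\tau_2$ and $r$, and let $x_*$ be a global minimizer of $U$. Then*
$$\lim_{\tau_1\to0}\lambda=\lambda_*:=\min\Big\{h(x_*),\ \ \lambda_2,\ \ \inf_{\zeta\in\mathcal K\setminus\{x_*\}}\big[\omega(\zeta)+\Lambda(U(\zeta))\big]\Big\}. \tag{2}$$
*Moreover, $\lambda_*>0$ if and only if $x_*$ is the only global minimizer and $h(x_*)>0$. In that case $\inf_{0<\tau_1<\tau_2}\lambda>0$.*

The three terms describe relaxation inside the best well, relaxation of the hot chain, and departure from any other critical point. The cold chain leaves $\zeta$ by its own instability at rate $\omega(\zeta)$, or by a swap at rate $\Lambda(U(\zeta))$.

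When $\lambda_*>0$ and a spurious well is present, (1) therefore holds with a rate larger than $1/C_{\rm P}$ by a factor exponential in $1/\tau_1$. The divergence found by Menz et al. (2022) concerns a different process, which also records which particle is which.

**Corollary 3.4 (Diameter).** *Let $\Omega$ be convex and $d\ge3$. Put $u=\inf_{\mathcal K\setminus\{x_*\}}U$, and suppose that $\{U<u\}$ contains a ball of radius $\varrho$. Then*
$$\lambda_*\ge\min\Big\{h(x_*),\ \frac{c_d}\Gamma\Big(\frac\varrho D\Big)^d\min\Big(r,\frac{\tau_2}{\varrho^2}\Big)\Big\},$$
*where $c_d>0$ depends only on $d$. For every local minimizer $\zeta\ne x_*$,*
$$\lambda_*\le\Gamma r\,\frac{|\{U<U(\zeta)\}|}{|\Omega|}.$$

For example, let $U$ be a constant minus two well separated Gaussian bumps of different heights, and let $\Omega$ be a large ball centred at the origin. Both bounds then have order $D^{-d}$. In this regime, shrinking the domain improves the rate by the $d$-th power of the diameter, rather than its square.

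### 3.2. Convergence in 2-Wasserstein Distance

From now on assume $\lambda_*>0$ and write $h=h(x_*)$. The initial $\chi^2$-divergence in (1) can be exponentially large in $1/\tau_1$, so a uniform gap does not by itself give uniform convergence. We use a log-Sobolev inequality whose large defect is confined to high energies.

**Lemma 3.5.** *For $0<h'<h$, there are $\delta,C>0$ such that, for all small $\tau_1$ and all $f\in H^1(\Omega\times\Omega)$,*
$$\mathrm{Ent}_\pi(f^2)\le\frac2{h'}(\mathcal E_1+\mathcal E_2)(f)+C\int f^2d\pi+\frac C{\tau_1}\int_{\{U(x)\ge3\delta\}}f^2d\pi .$$

**Theorem 3.6.** *There are $C,c,\tau_0>0$, depending only on $(\Omega,U,\tau_2,r)$, such that for all $\tau_1\le\tau_0$, all $\mu_0$ and all $t\ge1$,*
$$\mathcal W_2(\mu_t,\pi)\le Ce^{-ct},\qquad \mathrm{KL}(\mu_t\|\pi)\le\frac C{\tau_1}e^{-ct}.$$

### 3.3. Mixing Time

Let $t_{\rm mix}(\epsilon)=\inf\{t:\sup_{\mu_0}\|\mu_t-\pi\|_{\rm TV}\le\epsilon\}$.

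**Theorem 3.7.** *For every $\epsilon\in(0,1)$,*
$$\limsup_{\tau_1\to0}\frac{t_{\rm mix}(\epsilon)}{\log(1/\tau_1)}\le\frac1{2h}.$$
*If $x_*$ is an interior point, the ratio converges to $1/(2h)$, so r2LD exhibits cutoff.*

## 4. Conclusion and Discussion

With a unique non-degenerate global minimizer, one hot replica and any positive swapping intensity keep the convergence rate bounded away from zero at all low target temperatures. Formula (2) gives the optimal limiting rate. To leading order, spurious wells do not affect the mixing time.

The results have three limits. They concern the diffusion, and we do not improve the discretization estimate of Zheng et al. (2024). The factor $p(u)$ can be exponentially small in the dimension, and Lemma 3.2 shows that such a factor is unavoidable when spurious wells exist. With several global minimizers, Theorem 3.3 shows that the gap tends to zero but does not give the speed.

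## Appendix A. Spectral Gap Analysis

Write $\tau=\tau_1$, $\|f\|_G^2=\int_Gf^2d\pi$ and $\|f\|=\|f\|_{\Omega\times\Omega}$. The norm of $L^2(\pi_i)$ is $\|\cdot\|_{\pi_i}$.

### A.1. The Swap Form and the Hot Chain

We have $\pi(\sigma z)=e^{\theta(U(x)-U(y))}\pi(z)$, so the measure $s\,d\pi$ is invariant under $\sigma$. Suppose that $U(x)-U(y)>\delta\ge0$ on $G$. Then $s=1$ on $G$ and $G\cap\sigma G=\emptyset$, so
$$\mathcal J(f)\ge r\|f-f\circ\sigma\|_G^2,\qquad\|f\circ\sigma\|_G\le e^{-\theta\delta/2}\|f\|_{\sigma G}. \tag{3}$$
The same invariance gives $\mathcal J(f)=r\int sf(f-f\circ\sigma)\,d\pi$. Hence
$$\mathcal J(f)\le2r\int sf^2d\pi,\qquad\text{and}\qquad\mathcal J(f)\le r\int sf^2d\pi\ \text{ if }f\ge0. \tag{4}$$

If $\pi_2(B)=p>0$, then
$$\sqrt p\,\|\psi\|_{\pi_2}\le\|\psi1_B\|_{\pi_2}+\sqrt{\mathrm{Var}_{\pi_2}\psi}. \tag{5}$$
To see this, call the two terms on the right $b$ and $v$, and let $m$ be the mean of $\psi$. From $mp=\int_B\psi\,d\pi_2-\int(\psi-m)(1_B-p)\,d\pi_2$ we get $|m|\sqrt p\le b+v\sqrt{1-p}$. Therefore $p(m^2+v^2)\le(b+v)^2$.

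**Proof of Theorem 3.1.** Let $m=\min\{\lambda_A,\lambda_2,r\}$, which we may assume positive. Put $B=\{U<u\}$ and $G=A^c\times B$. Subtract a constant from $f$ so that $\int_{A\times\Omega}f\,d\pi=0$. Let $E'$ and $E''$ be the contributions to $(\mathcal E_1+\mathcal E_2)(f)$ from $A\times\Omega$ and $A^c\times\Omega$. Tensorization of the Poincaré inequality gives $\|f\|^2_{A\times\Omega}\le E'/m$.

On $G$ we have $U(y)<U(x)$, and $\sigma G\subset A\times\Omega$. By (3),
$$\|f\|_G\le\sqrt{\mathcal J(f)/m}+\sqrt{E'/m}.$$
Apply (5) to $f(x,\cdot)$ and take the $L^2(\pi_1)$ norm over $x\in A^c$:
$$\sqrt{p(u)}\,\|f\|_{A^c\times\Omega}\le\|f\|_G+\sqrt{E''/m}\le\sqrt{3\mathcal E_S(f)/m}.$$
Thus $\mathrm{Var}_\pi f\le\|f\|^2\le4\mathcal E_S(f)/(m\,p(u))$. ∎

**Proof of Lemma 3.2.** Monotonicity is clear, and $\psi=1$ gives the upper bound. For $\|\psi\|_{\pi_2}=1$, (5) gives
$$p(u)\le(b+v)^2\le(rb^2+\lambda_2v^2)(1/r+1/\lambda_2),$$
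which proves the lower bound. Minimizers exist by Rellich's theorem, and we may replace one by its absolute value.

If $u_n\to u$, then $1_{\{U<u_n\}}\to1_{\{U<u\}}$ almost everywhere by Assumption 2. Testing with the minimizer for $u$ gives $\limsup\Lambda(u_n)\le\Lambda(u)$. The minimizers for $u_n$ are bounded in $H^1$. Passing to subsequences that converge weakly in $H^1$ and strongly in $L^2$ gives $\liminf\Lambda(u_n)\ge\Lambda(u)$. ∎

### A.2. Local Estimates for the Cold Chain

**Lemma A.1.** *Set $\omega=\infty$ on $\Omega\setminus\mathcal K$.*

*(a) If $\zeta\in\Omega$ and $b<\omega(\zeta)$, then $\zeta$ has a relatively open neighbourhood $N$ such that $\mathcal D_1(g)\ge b\|g\|_{\pi_1}^2$ for all small $\tau$ and all $g\in H^1(\Omega)$ supported in $N$.*

*(b) If $\zeta\in\mathcal K$ and $\varepsilon>0$, there are Lipschitz functions $g_\tau\ge0$ with $\|g_\tau\|_{\pi_1}=1$, supports shrinking to $\zeta$, and $\limsup_{\tau\to0}\mathcal D_1(g_\tau)\le\omega(\zeta)+\varepsilon$. If $\zeta$ is a global minimizer and $h(\zeta)<\infty$, there is also a signed family with unit norm and shrinking supports such that $\int g_\tau d\pi_1\to0$ and $\limsup_{\tau\to0}\mathcal D_1(g_\tau)\le h(\zeta)+\varepsilon$.*

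*(c) If $\zeta\in\mathcal K$ and $0<h'<h(\zeta)$, then $\zeta$ has a closed neighbourhood $A$ in $\Omega$ such that, for every $\tau$, the measure $\pi_A=\pi_1(\cdot\mid A)$ satisfies*
$$\mathrm{Ent}_{\pi_A}(g^2)\le\frac{2\tau}{h'}\int|\nabla g|^2d\pi_A .$$
*In particular, $\lambda_A\ge h'$.*

**Proof.** Place the origin at $\zeta$. At an interior point use the identity chart $\Phi$, and put $k=d$. At a boundary point take $\nu(\zeta)$ as the last axis and write $\partial\Omega$ locally as the graph of a $C^2$ function $\varphi$. Use $\Phi(w)=(w',w_d+\varphi(w'))$ on $\{w_d\ge0\}$, and put $k=d-1$.

In both cases $\det D\Phi=1$, $D\Phi(0)=I$, and $V=U\circ\Phi-U(\zeta)$ is $C^2$. Rayleigh quotients may therefore be computed in the chart with weight $e^{-V/\tau}$, up to a factor that tends to $1$ as the neighbourhood shrinks. For $\zeta\in\mathcal K$, the leading $k\times k$ block of $\nabla^2V(0)$ is $H(\zeta)$. Rotate so that this block is $\mathrm{diag}(h_1,\dots,h_k)$ with $h_1\le\dots\le h_k$.

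*(a)* Let $\zeta\in\mathcal K$ and $i\le k$. Integration by parts in $w_i$ has no boundary term and gives
$$\tau\int(\partial_ig)^2e^{-V/\tau}=\tau\int\Big(\partial_ig-\frac{g\,\partial_iV}\tau\Big)^2e^{-V/\tau}-\int g^2\,\partial_i^2V\,e^{-V/\tau}.$$
Drop the square, sum over the indices with $h_i<0$, and use the continuity of $\nabla^2V$.

Now let $\zeta\notin\mathcal K$. By Assumption 2 there are a unit vector $v$ and $b_0>0$ with $\partial_vV\le-b_0$ near $0$, and with $v_d\ge0$ in the boundary case. The divergence theorem gives $\int\partial_v(g^2e^{-V/\tau})\le0$, so
$$\frac{b_0}\tau\int g^2e^{-V/\tau}\le2\int|g||\nabla g|e^{-V/\tau}.$$
By Cauchy–Schwarz, the Rayleigh quotient is at least $b_0^2/(4\tau)$, which tends to infinity.

*(b)* Let $\chi\ge0$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $G\in C_c^\infty(\mathbb R^k)$, take
$$g(w)=G(w_1/\sqrt\tau,\dots,w_k/\sqrt\tau),$$
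multiplied by $\chi(w_d/\sqrt\tau)$ in the boundary case. Substitute $w_i=\sqrt\tau\,\xi_i$ for $i\le k$, and $w_d=\tau\xi_d$ in the boundary case.

Put $q(\xi)=\frac12\sum_{i\le k}h_i\xi_i^2$. On the support of $g$, the function $V/\tau$ equals $q(\xi)$, plus $a\xi_d$ in the boundary case, plus a uniformly bounded remainder that tends to $0$ pointwise. The derivative of the normal cutoff is supported where $\xi_d\ge\tau^{-1/2}$. Dominated convergence gives
$$\frac{\mathcal D_1(g)}{\|g\|^2_{\pi_1}}\longrightarrow\frac{\int|\nabla G|^2e^{-q}}{\int G^2e^{-q}} .$$

For the first family, choose $G=\prod_{i\le k}\chi(\xi_i/R)\,e^{\min(h_i,0)\xi_i^2/2}$. The limiting quotient is a sum over coordinates. As $R\to\infty$, coordinate $i$ contributes $|h_i|$ if $h_i<0$, and $0$ otherwise.

For the second family, choose $G=\xi_1\prod_{i\le k}\chi(\xi_i/R)$. The quotient tends to $h_1$ as $R\to\infty$, also when $h_1=0$. Since $G$ is odd, $\int g\,d\pi_1/\|g\|_{\pi_1}^2\to0$. Since $\|g\|_{\pi_1}\le\sup|G|$, the mean of the normalized function tends to $0$.

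*(c)* We use the following fact (Bobkov & Ledoux, 2000). If $W$ is $\alpha$-strongly convex on a convex set, the probability measure proportional to $e^{-W/\tau}$ on that set satisfies $\mathrm{Ent}(g^2)\le(2\tau/\alpha)\int|\nabla g|^2$. At an interior point, apply this on a small ball.

At a boundary point, fix $h''\in(h',h(\zeta))$ and put $W(w)=V(w',w_d+Mw_d^2)$. Then
$$\nabla^2W(0)=\nabla^2V(0)+2aM\,e_de_d^{\top}.$$
Since $a>0$, the smallest eigenvalue of this matrix exceeds $h''$ for large $M$. So $W$ is $h''$-strongly convex on a small half-ball.

Let $A$ be the image of that half-ball under $w\mapsto\Phi(w',w_d+Mw_d^2)$. This map has derivative $I$ at $0$ and does not depend on $\tau$. Its Jacobian is a bounded change of density, which by the Holley–Stroock lemma costs only the ratio of its supremum to its infimum. The Jacobian and the metric distortion therefore cost a factor arbitrarily close to $1$. ∎

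### A.3. The Zero-Temperature Limit

**Proof of Theorem 3.3.**

*Positivity.* If $\zeta\ne x_*$ is another global minimizer, then $\zeta\in\mathcal K$ and $\omega(\zeta)=\Lambda(0)=0$, so $\lambda_*=0$. The same conclusion holds if $h(x_*)=0$.

Suppose instead that $x_*$ is unique and $h(x_*)>0$. Then $x_*$ is isolated in $\mathcal K$. For a boundary point this holds because $\nabla U\neq0$ nearby and $x_*$ is a non-degenerate critical point of $U|_{\partial\Omega}$. Hence $\inf_{\mathcal K\setminus\{x_*\}}U>0$, and Lemma 3.2 gives $\lambda_*>0$. The set $A$ from Lemma A.1(c) contains $\{U<u\}$ for some $u>0$. Theorem 3.1 then bounds $\lambda$ from below uniformly in $\tau\in(0,\tau_2)$.

*Lower bound.* We may assume $\lambda_*>0$. Fix $0<b<\lambda_*$, and take $A$ from Lemma A.1(c) at $x_*$ with $h'=b$.

Every $\zeta\ne x_*$ in $\Omega$ satisfies $\omega(\zeta)+\Lambda(U(\zeta))>b$. Use Lemma A.1(a), the continuity of $\Lambda$, and compactness. We obtain $\delta>0$, numbers $b_j$, and relatively open sets $N_1,\dots,N_n$ that do not contain $x_*$ and that cover $\Omega$ together with the relative interior of $A$. For small $\tau$ they satisfy
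$$\mathcal D_1(g)\ge b_j\|g\|_{\pi_1}^2\ \text{ if }\operatorname{supp}g\subset N_j,\qquad b_j+\Lambda(U(x)-\delta)\ge b\ \text{ for }x\in N_j. \tag{6}$$

Choose smooth $\chi_j\ge0$, independent of $\tau$, with $\sum_{j=0}^n\chi_j^2=1$, $\operatorname{supp}\chi_0\subset A$ and $\operatorname{supp}\chi_j\subset N_j$. Given $f$, subtract a constant so that $\int\chi_0(x)f\,d\pi=0$, and put $f_j=\chi_j(x)f$. The identity
$$\sum_j|\nabla_xf_j|^2=|\nabla_xf|^2+f^2\sum_j|\nabla\chi_j|^2$$
gives $\mathcal E_1(f)\ge\sum_j\mathcal E_1(f_j)-C\tau\|f\|^2$. Also $\mathcal E_2(f)=\sum_j\mathcal E_2(f_j)$.

Let $G=\{U(y)<U(x)-\delta\}$. By (3),
$$\mathcal J(f)\ge r\|f\|_G^2-2re^{-\theta\delta/2}\|f\|_G\|f\|_{\sigma G}\ge r\sum_j\|f_j\|_G^2-re^{-\theta\delta/2}\|f\|^2 .$$

The function $f_0$ has mean zero and is supported in $A\times\Omega$. Tensorization gives $(\mathcal E_1+\mathcal E_2)(f_0)\ge b\|f_0\|^2$. For $j\ge1$, apply the definition of $\Lambda$ at each fixed $x$, and then (6):
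$$\mathcal E_1(f_j)+\mathcal E_2(f_j)+r\|f_j\|_G^2\ge\int\big[b_j+\Lambda(U(x)-\delta)\big]f_j^2\,d\pi\ge b\|f_j\|^2 .$$
Sum over $j$ and use $\|f\|^2\ge\mathrm{Var}_\pi f$. For small $\tau$ we get $\lambda\ge b-C\tau-re^{-\theta\delta/2}$. Hence $\liminf\lambda\ge\lambda_*$.

*Upper bound.* Take $f=g_\tau(x)\psi(y)$, where both factors have unit norm and $\psi$ does not depend on $\tau$. Then
$$\mathcal E_S(f)=\mathcal D_1(g_\tau)+\mathcal D_2(\psi)+\mathcal J(f),\qquad\mathrm{Var}_\pi f=1-\Big(\int g_\tau d\pi_1\int\psi\,d\pi_2\Big)^2.$$
Suppose that $U(x)\to u$ in probability under $g_\tau^2\,d\pi_1$. When $U(x)\le u+\delta$, we have $s\le1_{\{U(y)\le u+2\delta\}}+e^{-\theta\delta}$. Letting $\tau\to0$ and then $\delta\to0$, and using Assumption 2, we get
$$\limsup_{\tau\to0}\int sf^2d\pi\le\int_{\{U<u\}}\psi^2d\pi_2 . \tag{7}$$
We combine (4) and (7) in four cases.

- Take $g_\tau=1$ and let $\psi$ be an eigenfunction for $\lambda_2$. Here $u=0$, so $\mathcal J(f)\to0$ and $\limsup\lambda\le\lambda_2$.
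- If $h(x_*)<\infty$, take the signed family at $x_*$ and $\psi=1$. This gives $\limsup\lambda\le h(x_*)+\varepsilon$.
- For $\zeta\in\mathcal K$ with $U(\zeta)>0$, take the nonnegative family at $\zeta$ and let $\psi\ge0$ attain $\Lambda(U(\zeta))$. Since $(\int g_\tau d\pi_1)^2\le\pi_1(\operatorname{supp}g_\tau)\to0$, we get $\limsup\lambda\le\omega(\zeta)+\varepsilon+\Lambda(U(\zeta))$.
- If $\zeta\ne x_*$ is a global minimizer, take $\psi=1$ and the nonnegative families at $\zeta$ and at $x_*$. For each small $\tau$, one of the two disjoint supports has $\pi_1$-mass at most $1/2$. The corresponding $f$ has variance at least $1/2$, so $\limsup\lambda\le2\varepsilon$.

Letting $\varepsilon\to0$ proves (2). ∎

**Proof of Corollary 3.4.** At a local minimizer $\omega(\zeta)=0$. So $\lambda_*\le r\,p(U(\zeta))$ by Lemma 3.2, which gives the upper bound.

For the lower bound, use polar coordinates about the centre of the given ball $B$. By convexity, $\Omega$ meets the ray in direction $n$ in a segment of length $R(n)\le D$. For $t\in(\varrho/2,\varrho)$ and $v\in(\varrho/2,R(n))$, Cauchy–Schwarz and $d\ge3$ give
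$$\psi(vn)^2\le2\psi(tn)^2+C_d\varrho^{2-d}\int_0^{R(n)}|\nabla\psi(\ell n)|^2\ell^{d-1}d\ell .$$
Average against $t^{d-1}dt$ and integrate against $v^{d-1}dv\,dn$. After adding the part of the integral inside $B$, we get
$$\int_\Omega\psi^2\le C_d(D/\varrho)^d\Big(\int_B\psi^2+\varrho^2\int_\Omega|\nabla\psi|^2\Big).$$
Since $\sup\pi_2/\inf\pi_2\le\Gamma$, it follows that $\Lambda(u)\ge c_d\Gamma^{-1}(\varrho/D)^d\min(r,\tau_2/\varrho^2)$. The bound $\lambda_2\ge9\tau_2/(\Gamma D^2)$ is at least as large once $c_d\le9$. Now apply (2). ∎

## Appendix B. Convergence from Arbitrary Initial Laws

Here $\lambda_*>0$, and $\tau$ is small enough that $\lambda\ge\lambda_*/2$. The constants $C,c>0$ may change from line to line and never depend on $\tau$, $t$ or $\mu_0$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure.

The strong convexity in the proof of Lemma A.1(c) and the uniqueness of $x_*$ give the first bound below. Laplace's method gives the second, since $\int_\Omega e^{-U/\tau}$ has order $\tau^{d/2}$ for interior $x_*$ and $\tau^{(d+1)/2}$ otherwise. The third follows by Jensen's inequality.
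$$U(x)\ge c|x-x_*|^2,\qquad\int e^{U/(2\tau)}d\pi_1\le C,\qquad\int U\,d\pi_1\le C\tau. \tag{8}$$

We use the following standard facts (Davies, 1989; Bakry et al., 2014).

- On a bounded Lipschitz domain in $\mathbb R^n$, Nash's inequality reads $\|\rho\|_2^{2+4/n}\le C\|\rho\|_{H^1}^2\|\rho\|_1^{4/n}$.
- For $0<\varepsilon\le1$, Sobolev's and Jensen's inequalities give
$$\int_\Omega\phi^2\log\frac{\phi^2}{\|\phi\|_2^2}\le\varepsilon\|\nabla\phi\|_2^2+C\log(2/\varepsilon)\|\phi\|_2^2. \tag{9}$$
- The hot diffusion without swaps has transition density at most $C(t\wedge1)^{-d/2}$. It converges to $\pi_2$ exponentially fast in total variation, uniformly in its starting point.
- Entropy tensorizes, $\mathrm{Ent}(f+g)\le\mathrm{Ent}f+\mathrm{Ent}\,g$ for $f,g\ge0$, and Rothaus' inequality $\mathrm{Ent}(f^2)\le\mathrm{Ent}((f-\int f)^2)+2\mathrm{Var}f$ holds.
- If $f_t=d\mu_t/d\pi\in L^2(\pi)$, then, in the integrated sense,
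$$\frac d{dt}\mathrm{KL}(\mu_t\|\pi)\le-4\mathcal E_S(\sqrt{f_t}). \tag{10}$$

**Proof of Lemma 3.5.** Apply (9) to $\phi=g\sqrt{\pi_i}$, and use $\log(1/\pi_i)\le C/\tau_i$:
$$\mathrm{Ent}_{\pi_i}(g^2)\le\frac{2\varepsilon}{\tau_i}\mathcal D_i(g)+C\Big(\frac\varepsilon{\tau_i^2}+\log\frac2\varepsilon+\frac1{\tau_i}\Big)\|g\|_{\pi_i}^2. \tag{11}$$
For the hot chain, a fixed small $\varepsilon$ gives $\mathrm{Ent}_{\pi_2}(g^2)\le(2/h')\mathcal D_2(g)+C\|g\|_{\pi_2}^2$.

For the cold chain, take $A$ from Lemma A.1(c). Choose $\delta>0$ and a smooth pair with $\chi_0^2+\chi_1^2=1$, $\operatorname{supp}\chi_0\subset A$, and $\chi_1=0$ on $\{U<3\delta\}$. Put $g_j=\chi_jg$. Lemma A.1(c) gives the first line below, and (11) with $\varepsilon=\tau^2$ gives the second:
$$\begin{aligned}
\mathrm{Ent}_{\pi_1}(g_0^2)&\le\frac2{h'}\mathcal D_1(g_0)+\|g_0\|_{\pi_1}^2\log\frac1{\pi_1(A)},\\
\mathrm{Ent}_{\pi_1}(g_1^2)&\le2\tau\,\mathcal D_1(g_1)+\frac C\tau\|g_1\|_{\pi_1}^2 .
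\end{aligned}$$
Now $\pi_1(A)\to1$ and $\mathcal D_1(g_0)+\mathcal D_1(g_1)\le\mathcal D_1(g)+C\tau\|g\|_{\pi_1}^2$. Add the two lines and tensorize with the hot chain. ∎

**Lemma B.1 (Smoothing).** *For $t\ge1$, the Lebesgue density $\rho_t$ of $\mu_t$ satisfies $\|\rho_t\|_2\le C\tau^{-d}$. Any probability measure whose density obeys such a bound has $\mathrm{KL}(\cdot\|\pi)\le C/\tau$ and $\chi^2(\cdot\|\pi)\le e^{C/\tau}$.*

**Proof.** By approximation in $L^1$ and Fatou's lemma, we may assume $\rho_0\in L^2$. Put $m(t)=\|\rho_t\|_2^2$ and $f_t=\rho_t/\pi$. Then $m'=-2\mathcal E_S(f_t,\rho_t)$.

Let $\nabla_1,\nabla_2$ be the gradients in $x,y$. We have $\pi\nabla_if_t=\nabla_i\rho_t+\rho_t\nabla U/\tau_i$, with $\nabla U$ evaluated at the $i$-th variable. Also
$$\mathcal J(f_t,\rho_t)=r\int\rho_t\,\big(s\rho_t-(s\rho_t)\circ\sigma\big)\,dz\ge-rm.$$
Young's inequality and Nash's inequality in dimension $2d$ now give
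$$m'\le-\tau\|\nabla\rho_t\|_2^2+Cm/\tau\le-c\tau m^{1+1/d}+Cm/\tau.$$
Thus $w=m^{-1/d}$ satisfies $w'\ge c\tau-Cw/\tau$, so $w(t)\ge c\tau^2$ for $t\ge1$. The remaining claims follow from $\pi\ge e^{-C/\tau}$ and $\int\rho\log\rho\le\log\|\rho\|_2^2$. ∎

**Lemma B.2 (Confinement).** *Fix $\delta>0$ and let $F=\{U(x)\ge3\delta\}$.*

*(i) If a finite measure $\eta$ is carried by $\{U(x)<\delta\}$ and has a density with $\|\cdot\|_2\le M\tau^{-d}$, then $\eta P_t(F)\le CM\tau^{-d}e^{-\delta/\tau}$ for all $t\ge0$.*

*(ii) For every $\mu_0$ and $t\ge1$, $\ \mu_t(F)\le Ce^{-ct}+Ct\,\tau^{-d}e^{-\delta/\tau}$.*

**Proof.** (i) Let $Z=\int_\Omega e^{-U/\tau}$. Since $P_t$ is a contraction on $L^2(\pi)$,
$$\eta P_t(F)^2\le\Big\|\frac{d\eta}{d\pi}\Big\|^2\pi(F)\le CM^2\tau^{-2d}Ze^{\delta/\tau}\cdot Z^{-1}e^{-3\delta/\tau}.$$

(ii) Let $T$ be the first ring after time $1$ that finds the hot chain in $\{U<\delta\}$. Just after this ring, $U(X_T)<\delta$. Indeed, either both chains are below level $\delta$, or the swap is accepted with probability one.

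Choose $t_0$ such that, from any start and at any time $t\ge t_0$, the hot diffusion without swaps lies in $\{U<\delta\}$ with probability at least $p(\delta)/2$. From any state, with probability at least $e^{-rt_0}(1-e^{-r})p(\delta)/2$, the next ring occurs between $t_0$ and $t_0+1$ time units later and finds the hot chain in that set. The Markov property gives $\mathbb P(T>t)\le Ce^{-ct}$.

Let $\eta_v$ be the law obtained from $\mu_v$ by one swap attempt, restricted to $\{U(x)<\delta\}$. Its density is at most $\rho_v+\rho_v\circ\sigma$. Summing over all rings in $[1,t]$ with the compensation formula for the Poisson clock gives
$$\mathbb P\big(T\le t,\ (X_t,Y_t)\in F\big)\le r\int_1^t\eta_vP_{t-v}(F)\,dv .$$
Apply Lemma B.1 and part (i). ∎

**Lemma B.3 (Few swaps).** *For an interval $I$ of length $\ell$ and $0<\varepsilon\le1$,*
$$\mathbb P(\text{a swap is accepted in }I)\le C(1+\ell)\Big(\sqrt\varepsilon+\frac{\tau+\sup_{v\in I}\mathbb E\,U(X_v)}\varepsilon\Big).$$
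*The bound also holds with $X$ replaced by the cold diffusion $\tilde X$ run without swaps from the start of $I$.*

**Proof.** Until the first accepted swap in $I$, the process agrees with the swap-free pair $(\tilde X,\tilde Y)$. The probability is therefore at most $r\int_I\mathbb E\,s(X_v,\tilde Y_v)\,dv$, and the same holds with $\tilde X$ in place of $X$. We have
$$s(x,y)\le U(x)/\varepsilon+1_{\{U(y)\le2\varepsilon\}}+e^{-\theta\varepsilon},\qquad e^{-\theta\varepsilon}\le C\tau/\varepsilon.$$
By (8), $|\{U\le2\varepsilon\}|\le C\varepsilon^{d/2}$. At elapsed time $v$, the hot kernel bound gives
$$\mathbb P(U(\tilde Y)\le2\varepsilon)\le\min\big\{1,\ C(\varepsilon/(v\wedge1))^{d/2}\big\}\le C\big(\varepsilon/(v\wedge1)\big)^{1/2}.$$
Integrating in $v$ proves the claim. ∎

**Proof of Theorem 3.6.** Put $K(t)=\mathrm{KL}(\mu_t\|\pi)$.

*Entropy.* By Lemma B.1 and (1), $K(t)\le e^{C/\tau-\lambda_*(t-1)}$. This is at most $e^{-\lambda_*t/2}$ for $t\ge C_0/\tau$, with a suitable constant $C_0$.

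Now let $1\le t\le C_0/\tau$. Fix any $h'\in(0,h)$, take $\delta$ from Lemma 3.5, and let $F=\{U(x)\ge3\delta\}$. In this range of $t$, Lemma B.2(ii) and the exponential smallness of $\pi(F)$ give $\mu_t(F)+\pi(F)\le Ce^{-ct}$.

Apply Lemma 3.5 to $\sqrt{f_t}-\int\sqrt{f_t}\,d\pi$. The integral of the square of this function over $F$ is at most $2\mu_t(F)+2\pi(F)$. Rothaus' inequality and $\mathrm{Var}_\pi\le2\mathcal E_S/\lambda_*$ then give
$$K(t)\le C\,\mathcal E_S(\sqrt{f_t})+C\tau^{-1}e^{-ct}.$$
By (10), $K'\le-cK+C\tau^{-1}e^{-ct}$, and $K(1)\le C/\tau$ by Lemma B.1. Grönwall's inequality, together with the first range, yields a constant $c_1>0$ such that $K(t)\le C\tau^{-1}e^{-c_1t}$ for all $t\ge1$.

*Wasserstein distance.* Since $\Omega$ is bounded, we may assume $t\ge2$. If $\tau\ge e^{-c_1t/2}$, then $K(t)\le Ce^{-c_1t/2}$. Pinsker's inequality and $\mathcal W_2^2\le C\|\cdot\|_{\rm TV}$ finish this case.

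Suppose $\tau<e^{-c_1t/2}$. For $v\ge t/2$, the variational formula for entropy and (8) give
$$\mathbb E\,U(X_v)\le2\tau\big(K(v)+C\big)\le Ce^{-c_1t/2}.$$
Apply Lemma B.3 on $[t/2,t]$ with $\varepsilon=e^{-c_1t/4}$. A swap is accepted there with probability at most $C(1+t)e^{-c_1t/8}$. Comparing with the swap-free hot diffusion gives $\|\mathrm{Law}(Y_t)-\pi_2\|_{\rm TV}\le Ce^{-ct}$. Finally,
$$\mathcal W_2(\mu_t,\pi)\le\big(\mathbb E|X_t-x_*|^2\big)^{1/2}+\mathcal W_2(\mathrm{Law}(Y_t),\pi_2)+\Big(\int|x-x_*|^2d\pi_1\Big)^{1/2}.$$
Each term is at most $Ce^{-ct}$, using (8) for the first and third. ∎

**Proof of Theorem 3.7.**

*Upper bound.* Fix $h'\in(0,h)$ and $\varepsilon\in(0,1/2)$, and take $\delta$ from Lemma 3.5. Apply Lemma B.2(ii) with $\delta/3$ in place of $\delta$. There is a constant $T_0\ge1$ such that $\mu_{T_0}(U(x)\ge\delta)\le\varepsilon$ for all small $\tau$ and all $\mu_0$.

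Let $\eta$ be $\mu_{T_0}$ conditioned on $\{U(x)<\delta\}$. This conditioning costs at most $\varepsilon$ in total variation. By Lemmas B.1 and B.2(i), $\mathrm{KL}(\eta\|\pi)\le C/\tau$ and $\eta P_t(U(x)\ge3\delta)\le\tau$ for all $t$.

Lemma 3.5 and (10) show that $K(t)=\mathrm{KL}(\eta P_t\|\pi)$ satisfies $K'\le-2h'K+C$. At $t_1=\log(1/\tau)/(2h')$ we therefore have $K(t_1)\le C$.

Let $f=d(\eta P_{t_1})/d\pi$. For a large constant $M$,
$$\int_{\{f>M\}}f\,d\pi\le\frac{C+1}{\log M}\le\varepsilon.$$
Conditioning on $\{f\le M\}$ costs another $\varepsilon$ and leaves a density bounded by $2M$. By (1), a further constant time $T_1$ brings this law within $\varepsilon$ of $\pi$. Hence $t_{\rm mix}(3\varepsilon)\le T_0+t_1+T_1$. Divide by $\log(1/\tau)$, let $\tau\to0$, and then let $h'\uparrow h$.

*Lower bound.* Let $x_*=0$ be interior. Let $\Pi$ be the orthogonal projection onto the eigenspace of $\nabla^2U(0)$ for the eigenvalue $h$, and put $Q(x)=|\Pi x|^2-|x-\Pi x|^2$.

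Fix $\varepsilon\in(0,1/4)$ such that every other eigenvalue exceeds $h+2\varepsilon$. Since $\nabla U(x)=\nabla^2U(0)x+o(|x|)$, there is a ball $B\subset\operatorname{int}\Omega$ about $0$ on which $U$ is convex and
$$-\nabla Q\cdot\nabla U\ge-2(h+\varepsilon)Q.$$
Start the gradient flow $x(v)$ in the range of $\Pi$, with $|x(0)|=\tau^\varepsilon$. Convexity and the last inequality give
$$\tau^\varepsilon e^{-(h+\varepsilon)v}\le|x(v)|\le\tau^\varepsilon .$$

Let $X_0$ be uniform on the ball of radius $\sqrt\tau$ about $x(0)$, and let $Y_0\sim\pi_2$ be independent of it. Until the time $S$ at which $\tilde X$ leaves $B$, convexity and Itô's formula show that $|\tilde X_v-x(v)|^2$ has drift at most $2d\tau$. Thus
$$\mathbb E|\tilde X_{v\wedge S}-x(v\wedge S)|^2\le\tau(1+2dv).$$
This implies $\mathbb P(S\le v)\le C\tau(1+v)$. Since $\Omega$ is bounded, $\mathbb E|\tilde X_v-x(v)|^2\le C\tau(1+v)$.

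Take
$$t=\frac{1/2-2\varepsilon}{h+\varepsilon}\log(1/\tau).$$
Then $|x(t)|\ge\tau^{1/2-\varepsilon}$, so $|\tilde X_t|\ge\tau^{1/2-\varepsilon}/2$ with probability tending to $1$. By (8), the $\pi_1$-probability of the set $\{|x|\ge\tau^{1/2-\varepsilon}/2\}$ tends to $0$.

Finally, $U(x)\le C|x|^2$ gives $\sup_{v\le t}\mathbb E\,U(\tilde X_v)\le C\tau^{2\varepsilon}$. Lemma B.3, with parameter $\tau^\varepsilon$, shows that no swap is accepted in $[0,t]$ with probability tending to $1$. Therefore $\|\mu_t-\pi\|_{\rm TV}\to1$, and $t_{\rm mix}(\epsilon)\ge t$ for small $\tau$. Letting $\varepsilon\to0$ completes the proof. ∎
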